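# The Limits of Calibrated Probability Estimation in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability estimators trained with cross entropy eventually memorize the observed outcomes when the dimension is high. Liu et al. (2022) proved this for a Gaussian logistic model and proposed a remedy, Calibrated Probability Estimation (CaPE), which also trains on empirical frequencies computed from the model's own outputs. We study how much protection CaPE offers in that model, with full-batch gradient steps, $B$ bins, calibration weight $\lambda$ and dimension-to-sample ratio $\kappa$. For $\lambda\le1/3$ and small steps, the predictions collapse to 0 and 1 from every initialization once $\kappa$ exceeds the cross-entropy threshold by a constant times $\lambda+(\log B)/B$. For the weighted-sum form of CaPE with small steps, we find a sharp transition at $B(1-\lambda)=1$. When $\kappa>1$, a convergent trajectory exists if and only if $B(1-\lambda)<1$. In the limit of many bins, with $B(1-\lambda)\to b$ and $\kappa\gg B$, the largest long-run fraction of training predictions that can stay away from 0 and 1 is exactly $\min\{1,1/b\}$.

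## 1 Introduction

*Can a model be stopped from memorizing its training outcomes by calibrating it on those same outcomes? If so, how much calibration does it take?* These questions arise in probability estimation, where the labels are random and a model that reproduces them has learned noise.

Liu et al. (2022) showed that gradient descent on the cross entropy of a high-dimensional logistic model first improves its probability estimates. When the dimension-to-sample ratio exceeds a threshold $\kappa^*$, the estimates later collapse to 0 and 1. This led them to CaPE, which starts from an early-stopped model and interleaves cross-entropy training with training on empirical frequencies. In their experiments CaPE avoids overfitting, but their theorem concerns only the cross entropy. The natural improvement would be a theorem that CaPE removes the collapse, or moves it well beyond $\kappa^*$.

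This work establishes how far such an improvement can go for the binned version of CaPE. The difficulty is that its targets jump whenever examples with different labels exchange bins. The algorithm does not come with a loss that it decreases, and cycles cannot be excluded in advance. Our contributions, for full-batch logistic regression with small steps, are as follows.

- We prove that for calibration weights $\lambda\le1/3$, CaPE raises the collapse threshold of the Gaussian model by at most $O(\lambda+(\log B)/B)$, whatever the initialization.
- We prove that CaPE memorizes the training labels, on average over time, up to an error that vanishes as the bins get finer and the steps smaller. This holds for all linearly independent features when $\lambda\le1/2$. For the weighted-sum form it holds for every $\lambda<1$ in the Gaussian model with $\kappa>1/(1-\lambda)$.
- We determine the weight that the weighted-sum form needs in order to resist memorization. For many bins and $\kappa\gg B$, a bound valid along all trajectories is matched, constant included, by an explicit construction.

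## 2 Problem Formulation

The data are $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ for $1\le i\le n$, and $X$ is the matrix with rows $x_i$. The predictor is $f_\theta(x)=\sigma(\theta^\top x)$, where $\sigma$ is the sigmoid.

In the **Gaussian model**, the pairs are independent, $x_i\sim\mathcal N(0,I_d)$, and $\mathbb P(y_i=1\mid x_i)=f_{\theta^*}(x_i)$ with $\|\theta^*\|_2=\gamma>0$. We let $d/n\to\kappa\in(0,\infty)$. "With high probability" means with probability tending to one as $n\to\infty$.

Let $B\ge2$ divide $n$, and put $M=n/B$. Sort the examples by their predictions $p_i=f_\theta(x_i)$, breaking ties by index, and cut them into $B$ consecutive bins of size $M$. Let $t_i$ be the fraction of positive labels in the bin of example $i$. The calibration loss of CaPE is the cross entropy with targets $t_i$, which are held fixed when differentiating. With step size $\eta>0$, the iteration is

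$$\theta_{k+1}=\theta_k+\frac\eta nX^\top r_k,\qquad r_k=(1-\lambda_k)\,y+\lambda_k\,t(\theta_k)-p(\theta_k).\tag{1}$$

Liu et al. describe two schedules.

- **Alternating:** $\lambda_k=1$ when $k$ is a multiple of a fixed $m\ge2$, and $\lambda_k=0$ otherwise. Its weight is $\lambda=1/m$. This is their Algorithm 1 with one gradient step per epoch.
- **Weighted:** $\lambda_k=\lambda\in(0,1)$ for all $k$.

The initialization $\theta_0$ may depend on the data in any way, so every early-stopping rule is covered.

## 3 Evaluation Metrics

**Metrics on new data.** For a fresh $z\sim\mathcal N(0,I_d)$, let $\mathrm{MSE}_p(\theta)=\mathbb E_z(f_\theta(z)-f_{\theta^*}(z))^2$. The iterates *collapse* if $\mathbb E_z\min\{f_{\theta_k}(z),1-f_{\theta_k}(z)\}\to0$. Appendix B shows that $\|\theta_k\|_2\to\infty$ implies collapse.

**Metrics of memorization.** On the training set we use

$$E=\frac1n\sum_i|y_i-p_i|,\qquad \mathrm{Brier}=\frac1n\sum_i(y_i-p_i)^2,\qquad U_\delta=\frac1n\#\{i:\delta\le p_i\le1-\delta\}.$$

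Small values indicate memorization. For the true probabilities, $E$ and Brier converge to positive constants, and $U_\delta$ is close to 1 for small $\delta$. Long-run averages are written $\operatorname{Av}(a_k)=\limsup_N N^{-1}\sum_{k<N}a_k$.

## 4 Collapse and Memorization under CaPE

**Theorem 4.1 (Informal).** *In the Gaussian model with small steps, the following hold with high probability for every initialization.*

1. *If $\lambda\le1/3$ and $\kappa>\kappa^*+C(\lambda+(\log B)/B)$, where $C$ depends only on $\gamma$, then both schedules collapse.*
2. *If $\lambda\le1/2$ and $\kappa>1$, then $\operatorname{Av}(E_k^2)=O(1/B+\eta)$ for both schedules.*
3. *If $\kappa(1-\lambda)>1$, then $\operatorname{Av}(\mathrm{Brier}_k)=O(1/B)$ for the weighted schedule.*

Theorems A.1 and A.2 give the precise statements. Below $\kappa^*$ the iterates stay bounded, so the first part locates the collapse threshold within a window that shrinks to $\kappa^*$.

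Collapse is costly. For $\gamma\le1$, which includes the numerical example of Liu et al., the limiting $\mathrm{MSE}_p$ exceeds that of the constant prediction $1/2$ by at least $0.05$.

The mechanism is that a bin with only one label has $t_i=y_i$. On such a bin, the calibration step is an ordinary cross-entropy step.

## 5 A Sharp Threshold for the Calibration Weight

**Theorem 5.1 (Informal).** *Consider the weighted schedule with small steps in the Gaussian model with $\kappa>1$. With high probability, some initialization produces a convergent trajectory if and only if $B(1-\lambda)<1$.*

*After $n\to\infty$, let $B\to\infty$ with $B(1-\lambda)\to b\in(0,\infty)$, $\kappa/B\to\infty$ and $\eta\kappa\to0$, and finally let $\delta\to0$. Then*

$$\sup_{\theta_0}\ \operatorname{Av}\big(U_\delta(\theta_k)\big)\longrightarrow\min\{1,1/b\}.$$

Theorem A.3 gives explicit error terms. With 20 bins, for instance, convergence requires more than 95% of the weight on the calibration loss.

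A packing argument explains the threshold. At rest, a bin with frequency $q$ predicts $\lambda q$ on its negatives and $1-\lambda+\lambda q$ on its positives. A bin with both labels therefore occupies an interval of length $1-\lambda$, and at most $1/(1-\lambda)$ such bins fit in $[0,1]$. The main work is to recover the same constant for trajectories that never come to rest.

## 6 Related Work

**CaPE.** The closest work is Liu et al. (2022), whose evidence for CaPE is experimental. Fassio et al. (2024) apply the weighted, binned version to segmentation and report that it limits overfitting for about ten epochs. We know of no earlier analysis of its long-run dynamics.

**Cross-entropy training.** Collapse for $\lambda=0$ follows from the separability threshold of Candès and Sur (2020) and the implicit-bias theorem of Soudry et al. (2018). Wu et al. (2025) prove guarantees for early stopping, and error lower bounds for iterates that diverge along a fixed direction. These analyses of gradient descent concern a fixed loss and do not decide whether (1) diverges.

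**Calibration on the training set.** Carrell et al. (2022) observe that networks tend to be calibrated on their training data even when they overfit. Futami and Fujisawa (2024) bound the bias caused by reusing training data for post-hoc recalibration. Neither feeds the recalibrated values back into training.

**Techniques.** Theorem A.2(a) adapts the perceptron argument of Novikoff (1962). We also use the Kantorovich inequality and the comparison inequality of Gordon (1988). The weight $\psi$ in Lemma A.4 comes from the representation of proper scoring rules by weight functions (Buja et al., 2005). The potential for Theorem A.1 is a minimum of convex losses, as in the analysis of Lloyd's algorithm.

## 7 Conclusion

In the overparametrized logistic model, binned calibration on the training set does not remove the need to stop training unless it carries nearly all the weight. This is compatible with the gains that Liu et al. observe over finitely many epochs.

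Several questions remain open. We do not treat the kernel version of CaPE or nonlinear networks. For $\lambda>1/3$, including $m=2$, we prove memorization bounds but not exact collapse at fixed $B$. The law $\min\{1,1/b\}$ concerns training predictions and is proved only for $\kappa\gg B$. We also do not know whether a threshold shift of order $\lambda+(\log B)/B$ is attained.

## Appendix A: Analysis of the Model

On $\mathbb R^n$ we use the normalized inner product $\langle a,a'\rangle=n^{-1}\sum_ia_ia'_i$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. Let $K=XX^\top/n$, with smallest and largest eigenvalues $\alpha$ and $\beta$. Let $L(\theta)$ be the mean training cross entropy, and put $\tilde y=2y-1$.

In the Gaussian model, let $V_i=\tilde y_i\,x_i^\top\theta^*/\gamma$, let $Z$ be an independent standard normal, and set

$$\kappa^*=\min_{\omega\in\mathbb R}\mathbb E(\omega V_1-Z)_+^2.$$

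This is the threshold used by Liu et al. By Candès and Sur (2020, Theorem 2 of the arXiv version), if $\kappa<\kappa^*$ then with high probability every $\theta\ne0$ has $\tilde y_i\theta^\top x_i<0$ for some $i$.

**Theorem A.1 (Collapse).** *In the Gaussian model there is a constant $C=C(\gamma)$ with the following property. Fix $B\ge2$ and either schedule with $0<\lambda\le1/3$, and suppose that*

$$\kappa>\min\Big\{\kappa^*+C\Big(\lambda+\frac{\log B}B\Big),\ \frac{3+8\lambda}{3-8\lambda}\Big\}.\tag{2}$$

*With high probability there is $\eta_0>0$ such that $\|\theta_k\|_2\to\infty$ for all $\theta_0$ and all $\eta\le\eta_0$. For the weighted schedule, $\eta_0$ depends only on $(\kappa,\gamma,\lambda,B)$. For the alternating schedule it may depend on the data.*

*If instead $\kappa<\kappa^*$, then with high probability every trajectory is bounded, for all $\lambda<1$ and $\eta>0$.*

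**Theorem A.2 (Memorization).**

*(a) Take any data with $\operatorname{rank}X=n$, any $\lambda\le1/2$, and any $\eta$ and $\theta_0$. Then $\operatorname{Av}(E_k^2)\le\lambda/B$ for the weighted schedule, and $\operatorname{Av}(E_k^2)\le\lambda/B+\lambda\eta\beta/4$ for the alternating schedule.*

*(b) Take the weighted schedule in the Gaussian model with $\kappa(1-\lambda)>1$. There are $C,\eta_0>0$, depending only on $(\kappa,\lambda)$, such that with high probability, for all $B$, $\theta_0$, $\eta\le\eta_0$ and $N\ge1$,*

$$\frac1N\sum_{k<N}\mathrm{Brier}_k\le C\Big(\frac1B+\frac{L(\theta_0)}{\eta N}\Big).$$

**Theorem A.3 (Sharp threshold).** *Take the weighted schedule in the Gaussian model with $\kappa>1$. Fix $B\ge2$, $\lambda\in(0,1)$ and $\delta\in(0,1/2)$, and put $b=B(1-\lambda)$. With high probability the following hold for all $\eta\le1/\beta$.*

*(a) The sequence $\theta_k$ converges for some $\theta_0$ if and only if $b<1$.*

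*(b) If $\kappa\ge B$, then every $\theta_0$ satisfies*

$$\operatorname{Av}\big(U_\delta(\theta_k)\big)\le\frac1b\Big(1+\frac{1-\lambda+12\sqrt{B/\kappa}+23\eta\beta}{\delta}\Big).$$

*(c) For all $\theta_0$ in a nonempty open set,*

$$\liminf_kU_\delta(\theta_k)\ge\min\{1,1/b\}-\frac{2\delta}b-\frac6B.$$

Parts (b) and (c) together give the limit in Theorem 5.1.

### A.1 Preliminaries

Write $s=X\theta$, $e=y-p$ and $u=y-t$. Then (1) gives

$$s_{k+1}=s_k+\eta Kr_k,\qquad r_k=e_k-\lambda_ku_k,\qquad\|r_k\|\le1.$$

In particular, one step moves $p$ by at most $\eta\beta/4$ in norm. Also $t=Py$, where $P$ is the orthogonal projection that averages within the current bins. A *round* is one step of the weighted schedule, or $m$ steps of the alternating schedule beginning with a calibration step.

**Spectrum.** In the Gaussian model, $\beta\to(\sqrt\kappa+1)^2$ in probability, and $\alpha\to(\sqrt\kappa-1)^2$ if $\kappa>1$ (Bai and Yin, 1993). Since $(K-\alpha I)(\beta I-K)\succeq0$, every vector $a$ satisfies the Kantorovich inequality

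$$\langle a,Ka\rangle\ge\frac{\|Ka\|^2+\alpha\beta\|a\|^2}{\alpha+\beta}\ge c\,\|a\|\,\|Ka\|,\qquad c=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}.\tag{3}$$

For $\kappa>1$ we have $c\to(\kappa-1)/(\kappa+1)$.

**Fixed targets.** For $\tau\in[0,1]^n$, let $F_\tau(s)=n^{-1}\sum_i\mathrm{KL}(\tau_i\,\|\,\sigma(s_i))$, where KL is the divergence between Bernoulli laws. Thus $L=F_y$. The bound $\sigma'\le1/4$ and Pinsker's inequality give

$$F_\tau(s+a)\le F_\tau(s)-\langle\tau-p,a\rangle+\tfrac18\|a\|^2,\qquad2\|\tau-p\|_\infty^2\le nF_\tau(s).\tag{4}$$

**Growth.** For any $\tau_i\in[0,1]$ we have $s_i(\tau_i-p_i)\le|s_i|\sigma(-|s_i|)\le1/2$. If $\tilde y_is_i<0$, then also $s_ie_i\le-|s_i|/2$. Expanding the square in (1) therefore gives

$$\|\theta_{k+1}\|_2^2\le\|\theta_k\|_2^2+\eta+\eta^2\beta-\frac{\eta(1-\lambda_k)}n\sum_i(-\tilde y_is_{k,i})_+.\tag{5}$$

Hence $\|\theta_k\|_2$ and $\|s_k\|$ are $O(\sqrt k)$ along every trajectory.

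**Lemma A.4.** *The following hold at every $\theta$.*

*(a) $\langle u,1\rangle=0$ and $\langle u,y\rangle=\|u\|^2$. If $f$ is monotone with values in an interval of length $\ell$, then $|\langle u,f(p)\rangle|\le\ell/(4B)$.*

*(b) Let $\psi$ be positive and continuous on $[0,1]$, with $z\psi(z)$ nondecreasing and $(1-z)\psi(z)$ nonincreasing. Then*

$$\langle\psi(p)e,\ t-p\rangle\ge-\frac1B\int_0^1z(1-z)\psi(z)\,dz.$$

*Proof.* (a) The identities follow from $u=(I-P)y$. Bins with a single label have $u=0$. In any other bin, with frequency $q$, the mean of $u_if(p_i)$ is $q(1-q)$ times the difference between the means of $f(p_i)$ over the positives and over the negatives. Its absolute value is at most a quarter of the oscillation of $f(p)$ on the bin. Since the bins are sorted, these oscillations sum to at most $\ell$.

(b) Let $\Lambda(x)=\int_0^xz(1-z)\psi(z)\,dz$. For $q\le z\le x$, the two monotonicity assumptions give

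$$q(1-x)\psi(x)\le z(1-z)\psi(z)\le(1-q)x\psi(x).$$

Both inequalities reverse for $x\le z\le q$. Integrating from $q$ to $x$ yields, in either case,

$$q(1-x)\psi(x)(x-q)\le\Lambda(x)-\Lambda(q)\le(1-q)x\psi(x)(x-q).\tag{6}$$

Consider a bin with frequency $q\in(0,1)$, and let $\operatorname{mean}_\pm$ average over its positives and its negatives. The mean of $\psi(p_i)e_i(q-p_i)$ over the bin equals

$$-\operatorname{mean}_+\big[q(1-p)\psi(p)(p-q)\big]+\operatorname{mean}_-\big[(1-q)p\psi(p)(p-q)\big].$$

By (6), this is at least $\operatorname{mean}_-\Lambda(p)-\operatorname{mean}_+\Lambda(p)$, and so at least minus the oscillation of $\Lambda(p)$ on the bin. A bin with a single label contributes the mean of $\psi(p)e^2\ge0$. The oscillations sum to at most $\Lambda(1)$. ∎

### A.2 Memorization

*Proof of Theorem A.2.* (a) We have $\langle\tilde y,e\rangle=E$. Put $G=\langle\tilde y,u\rangle=2\|u\|^2$. The orthogonal decomposition $\tilde y=P\tilde y+2u$ gives $\|P\tilde y\|^2=1-2G$. By Lemma A.4(a),

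$$|1-2E|=|\langle\tilde y,2p-1\rangle|\le\sqrt{1-2G}+1/B.$$

Since $|1-2E|\le1$, it follows that $(1-2E)^2\le1-2G+2/B$, that is,

$$G\le2E(1-E)+1/B.\tag{7}$$

Choose $v$ with $Xv=\tilde y$. Then $v^\top(\theta_{k+1}-\theta_k)=\eta(E_k-\lambda_kG_k)$. Because $\|\theta_k\|_2=O(\sqrt k)$, the time averages of $E_k-\lambda_kG_k$ tend to zero.

For the weighted schedule, (7) and $\lambda\le1/2$ give $E-\lambda G\ge E^2-\lambda/B$, which proves the claim.

For the alternating schedule, take a round starting at $k$. The function $E(1-E)$ is nonnegative and 1-Lipschitz on $[0,1]$, and $|E_{k+1}-E_k|\le\eta\beta/4$. As $m\ge2$,

$$\sum_{l<m}E_{k+l}(1-E_{k+l})\ge2E_k(1-E_k)-\frac{\eta\beta}4\ge G_k-\frac1B-\frac{\eta\beta}4.$$

Thus $\sum_{l<m}E_{k+l}^2\le\big(\sum_{l<m}E_{k+l}-G_k\big)+1/B+\eta\beta/4$. Average over rounds and divide by $m$.

(b) Let $x=\|e\|$, so that $\mathrm{Brier}=x^2$. Lemma A.4(a) gives

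$$\|2u-e\|^2=x^2+4\langle u,p\rangle\le x^2+1/B.$$

Write $r=\frac{2-\lambda}2e-\frac\lambda2(2u-e)$. Then $\|r\|^2\le x^2+1/B$. Apply (3) and minimize over $z=\|Ke\|$ to obtain

$$\begin{aligned}\langle e,Kr\rangle&\ge\frac{(2-\lambda)(z^2+\alpha\beta x^2)}{2(\alpha+\beta)}-\frac{\lambda z}2\sqrt{x^2+1/B}\\&\ge\frac{\alpha+\beta}{8(2-\lambda)}\Big[\big((2-\lambda)^2c^2-\lambda^2\big)x^2-\frac{\lambda^2}B\Big].\end{aligned}$$

The inequality $(2-\lambda)(\kappa-1)>\lambda(\kappa+1)$ is equivalent to $\kappa(1-\lambda)>1$. So with high probability $\langle e,Kr\rangle\ge a_1x^2-a_2/B$, for positive constants depending only on $(\kappa,\lambda)$. If $\eta\beta^2\le4a_1$, then (4) gives

$$L(\theta_{k+1})\le L(\theta_k)-\frac{\eta a_1}2\,\mathrm{Brier}_k+\frac{\eta(a_2+a_1/2)}B.$$

Sum over $k<N$ and use $L\ge0$. ∎

### A.3 The sharp threshold

In this subsection $\varepsilon=1-\lambda$, so that $r=\varepsilon e+\lambda(t-p)$. The next lemma stands in for the equilibrium equation $r=0$ along an arbitrary trajectory.

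**Lemma A.5.** *Let $\vartheta=(\beta-\alpha)/(\beta+\alpha)$ and $R^2=\operatorname{Av}\|r_k\|^2$. Let $\phi_0,\phi_1:\mathbb R\to[-A,A]$ be $A'$-Lipschitz, and put $v_{k,i}=\phi_{y_i}(s_{k,i})$. Then*

$$\operatorname{Av}\langle v_k,r_k\rangle\le\vartheta AR+A'\eta\beta R^2.$$

*Proof.* Let $H(s)=n^{-1}\sum_i\int_0^{s_i}\phi_{y_i}$ and $\bar\beta=(\alpha+\beta)/2$. The operator norm of $K-\bar\beta I$ is $\vartheta\bar\beta$, so

$$H(s_{k+1})-H(s_k)\ge\eta\bar\beta\big(\langle v_k,r_k\rangle-\vartheta A\|r_k\|\big)-\tfrac12A'\eta^2\beta^2\|r_k\|^2.$$

Divide by $\eta\bar\beta$, use $2\bar\beta\ge\beta$, and average over $k$. The left side averages to zero because $|H(s_k)|\le A\|s_k\|=O(\sqrt k)$. ∎

*Proof of Theorem A.3.* We work on the event that $\alpha>0$ and $\vartheta\le2/\sqrt\kappa$. It has high probability because $\vartheta\to2\sqrt\kappa/(\kappa+1)$.

**Necessity in (a).** If $\theta_k$ converges, then $r_k\to0$, since $K$ is invertible. Pass to a subsequence on which the sorted order is constant. The limiting predictions lie in $(0,1)$, are weakly sorted in that order, and satisfy $p_i=\varepsilon y_i+\lambda t_i$.

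A bin with a single label would have $p_i\in\{0,1\}$. Hence every bin contains both labels and spans a closed interval of length $\varepsilon$. These $B$ intervals lie in $(0,1)$ and have disjoint interiors, so $B\varepsilon<1$.

**Proof of (b).** We first bound $R$. By Lemma A.4(a),

$$\langle e,r\rangle-\|r\|^2=\lambda\langle u,r\rangle=\lambda\big(\varepsilon\|u\|^2-\langle u,p\rangle\big)\ge-\frac1{4B}.$$

Apply Lemma A.5 with $v=e$, $A=1$ and $A'=1/4$. As $\eta\beta\le1$,

$$R^2\le\frac1{4B}+\vartheta R+\frac{R^2}4\le\frac1{4B}+\vartheta^2+\frac{R^2}2.$$

With $\kappa\ge B$, this gives $R^2\le9/B$.

Now define

$$\psi(z)=\frac1{\max\{z(1-z),\,\delta(1-\delta)\}},\qquad f(z)=(1-2z)\psi(z),\qquad v=\psi(p)e-\varepsilon f(p).$$

The function $z\psi(z)=\min\{\frac1{1-z},\frac z{\delta(1-\delta)}\}$ is nondecreasing, and by symmetry $(1-z)\psi(z)$ is nonincreasing. Moreover $\psi\le2/\delta$ and $\mathbf 1_{[\delta,1-\delta]}(z)\le z(1-z)\psi(z)\le1$. The function $f$ is nonincreasing, with $|f|\le2/\delta$.

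Binary labels satisfy $e_i^2-(1-2p_i)e_i=p_i(1-p_i)$. Pair the first term of $v$ with $r=\varepsilon e+\lambda(t-p)$ and the second with $r=e-\lambda u$. Both parts of Lemma A.4 then give

$$\begin{aligned}\langle v,r\rangle&=\varepsilon\langle\psi(p),p(1-p)\rangle+\lambda\langle\psi(p)e,t-p\rangle+\varepsilon\lambda\langle f(p),u\rangle\\&\ge\varepsilon U_\delta-\frac1B-\frac\varepsilon{\delta B}.\end{aligned}\tag{8}$$

As a function of $s_i$, the entry $v_i$ is a product of two factors. The factor $y_i-p_i-\varepsilon(1-2p_i)$ is bounded by 1 in absolute value and is $\frac14$-Lipschitz. The factor $\psi(p_i)$ is bounded by $2/\delta$ and is $\frac2\delta$-Lipschitz, because $|(\log\sigma')'|\le1$. So Lemma A.5 applies with $A=2/\delta$ and $A'=5/(2\delta)$:

$$\operatorname{Av}\langle v_k,r_k\rangle\le\frac{12}{\delta\sqrt{\kappa B}}+\frac{23\eta\beta}{\delta B}.$$

Combine this with (8) and divide by $\varepsilon$.

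**Construction for (c) and sufficiency in (a).** Let $J$ be the largest integer with $J\le B$, $J\equiv B\pmod2$ and $J\varepsilon<1$. Then $J\ge\min\{B,1/\varepsilon-2\}$, and $J=B$ when $b<1$. If $J=0$, then $\varepsilon\ge1/2$, so $b\ge1$ and the bound in (c) is negative. We may therefore assume $J\ge1$.

Since $(J-1)\varepsilon<\lambda$, there is $D>\varepsilon/\lambda$ with $(J-1)D<1$. The numbers $\bar q_j=\frac12+(j-\frac{J+1}2)D$, for $1\le j\le J$, lie in $(0,1)$ and have mean $1/2$. The fraction of positive labels tends to $1/2$. Hence, with high probability, the examples can be partitioned into:

- a group of $(B-J)M/2$ negatives;
- $J$ groups of size $M$, with frequencies $q_j=\bar q_j+o(1)$ that satisfy $0<q_j<1$ and $q_{j+1}-q_j>\varepsilon/\lambda$;
- a group of $(B-J)M/2$ positives.

Set $\tau_i=\varepsilon y_i+\lambda q$, where $q$ is the frequency of the group of $i$. In the order listed, every value of $\tau$ on one group is strictly below every value on the next. Let $\zeta$ be the smallest gap between distinct entries of $\tau$.

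The set $\{\theta:nF_\tau(X\theta)<\zeta^2/2\}$ is open, and it is nonempty because $\operatorname{rank}X=n$. On this set, (4) gives $\|\tau-p\|_\infty<\zeta/2$. The predictions then put the groups in the listed order, so $r=\tau-p$. By (4) and $\eta\beta\le1$, one step decreases $F_\tau$ by at least $\eta\alpha\|r\|^2/2$. The set is therefore invariant, and $p(\theta_k)\to\tau$.

If $b<1$, then $\tau\in(0,1)^n$, so $s_k$ converges. Since $\theta_k-\theta_0$ lies in the row space of $X$, the sequence $\theta_k$ converges too. This completes (a).

For (c), the entries of $\tau$ on group $j$ are within $\varepsilon$ of $q_j$. The $q_j$ are more than $\varepsilon$ apart, so at most $2\delta/\varepsilon+4$ of them lie outside $(\delta+\varepsilon,1-\delta-\varepsilon)$. Thus $\liminf_kU_\delta\ge(J-2\delta/\varepsilon-4)/B$, which implies (c). ∎

### A.4 Collapse

We compare $t$ with the targets that would arise if the model separated the two classes. Assume that both labels occur, which holds with high probability. Let $a\in\{0,\dots,M-1\}$ be the number of positives modulo $M$, and put $q=a/M$.

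For any set $S$ of $a$ positives and $M-a$ negatives, let $t^S$ equal $q$ on $S$ and $y$ elsewhere. Define

$$\tau^S=(1-\lambda)y+\lambda t^S,\qquad F(s)=\min_SF_{\tau^S}(s)\ge0.$$

The vectors $\tau^S$ are permutations of one another, so minimizing over $S$ amounts to maximizing $\langle t^S,s\rangle$. The minimum is therefore attained when $S$ consists of the $a$ lowest-ranked positives and the $M-a$ highest-ranked negatives. For this choice write $t^\circ=t^S$, $\tau=\tau^S$ and $r^\circ=\tau-p$. Since $r^\circ=e$ off $S$, the vector $r^\circ$ belongs to

$$\mathcal C=\{r\in\mathbb R^n:\tilde y_ir_i<0\text{ for at most }M\text{ indices}\}.$$

**Lemma A.6.** *If $\lambda\le1/3$, then $\|t-t^\circ\|\le\frac83\|r^\circ\|$.*

*Proof.* Let $I_1$ and $I_0$ be the positives and the negatives outside $S$. Their sizes are multiples of $M$. Let $I_1'$ be the $|I_1|$ highest-ranked examples and $I_0'$ the $|I_0|$ lowest-ranked. These are unions of bins, and exactly one bin lies between them.

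Every positive in $I_1'$ lies in $I_1$. So $I_1'\setminus I_1$ consists of some number $j_1$ of negatives, each ranked above the $j_1$ positives of $I_1\setminus I_1'$. Pair these up. In each pair the positive has $\tau_i=1$ and the negative has $\tau_i\le\lambda q$, so their entries of $r^\circ$ differ by at least $1-\lambda q$. The symmetric argument applies to the $j_0$ positives in $I_0'\setminus I_0$. Hence

$$j_1\le\frac{2\|r^\circ\|_2^2}{(1-\lambda q)^2},\qquad j_0\le\frac{2\|r^\circ\|_2^2}{(1-\lambda+\lambda q)^2}.\tag{9}$$

We bound the two orthogonal terms of $t-t^\circ=P(y-t^\circ)-(I-P)t^\circ$.

First, $t^\circ=q(1-\mathbf 1_{I_0})+(1-q)\mathbf 1_{I_1}$. Replacing $I_0,I_1$ by $I_0',I_1'$ gives a vector that is constant on bins. By (9),

$$\|(I-P)t^\circ\|_2\le q\sqrt{2j_0}+(1-q)\sqrt{2j_1}\le2\big(\chi(q)+\chi(1-q)\big)\|r^\circ\|_2,$$

where $\chi(q)=q/(1-\lambda+\lambda q)$. Since $\chi$ is concave, $\chi(q)+\chi(1-q)\le2\chi(1/2)\le6/5$. This term is thus at most $\frac{12}5\|r^\circ\|_2$.

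Second, $y-t^\circ$ is supported on $S$ and sums to zero. The set $S\cap I_1'$ consists of $k_1\le\min\{j_1,M(1-q)\}$ negatives, and $S\cap I_0'$ consists of $k_0\le\min\{j_0,Mq\}$ positives. Put $A_1=qk_1$ and $A_0=(1-q)k_0$. The bin sums of $y-t^\circ$ are nonpositive on $I_1'$, with total $-A_1$, and nonnegative on $I_0'$, with total $A_0$. The middle bin has sum $A_1-A_0$. Therefore

$$\|P(y-t^\circ)\|_2^2\le\frac{A_0^2+A_1^2+(A_1-A_0)^2}M\le\frac{2\max\{A_0,A_1\}^2}M.$$

Now $A_1^2/M\le q^2(1-q)j_1\le\frac4{27}j_1$, and likewise $A_0^2/M\le\frac4{27}j_0$. By (9), $j_0,j_1\le\frac92\|r^\circ\|_2^2$. So the last display is at most $\frac43\|r^\circ\|_2^2$. The lemma follows from $\frac{144}{25}+\frac43<\frac{64}9$. ∎

**Lemma A.7.** *Let $\lambda\le1/3$ and $\rho=8\lambda/3$. If (2) holds with a suitable $C(\gamma)$, there is a constant $\nu=\nu(\kappa,\gamma,\lambda,B)>0$ such that, with high probability,*

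$$\langle r,Kr\rangle-\rho\,\|Kr\|\,\|r\|\ge\nu\|r\|^2\qquad\text{for all }r\in\mathcal C.$$

*Proof.* If $\kappa>(3+8\lambda)/(3-8\lambda)$, then $(\kappa-1)/(\kappa+1)>\rho$. By (3), the left side is at least $(1-\rho/c)\alpha\|r\|^2$ with high probability, which suffices.

Otherwise $\kappa\le17$ and $\kappa>\kappa^*+C(\lambda+(\log B)/B)$. Rotate so that $\theta^*$ lies along the first axis. The matrix with rows $\tilde y_ix_i$ is then $(V,\Gamma)$, where $\Gamma$ is an $n\times(d-1)$ standard Gaussian matrix independent of $V$. Let $\omega$ attain the minimum defining $\kappa^*$. For $w_i=\tilde y_ir_i$, Cauchy–Schwarz gives

$$\sqrt{1+\omega^2}\,\|X^\top r\|_2\ge\|\Gamma^\top w\|_2-\omega V^\top w.\tag{10}$$

We use Gordon's inequality in the following form (Thrampoulidis et al., 2015). For a compact subset $T$ of the unit sphere, a continuous function $\varphi$, and independent standard Gaussian vectors $g\in\mathbb R^{d-1}$ and $h\in\mathbb R^n$,

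$$\mathbb P\Big(\min_{w\in T}\big[\|\Gamma^\top w\|_2+\varphi(w)\big]<x\Big)\le2\,\mathbb P\Big(\|g\|_2+\min_{w\in T}\big[h^\top w+\varphi(w)\big]\le x\Big).$$

Apply it conditionally on $V$, with $\varphi(w)=-\omega V^\top w$ and with $T$ the set of Euclidean unit vectors that have at most $M$ negative entries. Put $W=\omega V-h$. For $w\in T$ and any $\ell>0$,

$$(W^\top w)_+^2\le\sum_i(W_i)_+^2+\max_{|S|=M}\sum_{i\in S}W_i^2\le\sum_i(W_i)_+^2+M\ell+\sum_i(W_i^2-\ell)_+.$$

The $W_i$ are i.i.d. and subgaussian, with $\mathbb E(W_i)_+^2=\kappa^*$. Take $\ell$ to be a large multiple of $\log B$. By the law of large numbers, the right side is at most $n\kappa'$ with high probability, where $\kappa'=\kappa^*+C_1(\gamma)(\log B)/B$. Also $\|g\|_2/\sqrt n\to\sqrt\kappa$. By (10), for each fixed $0<\mu<(\sqrt\kappa-\sqrt{\kappa'})/\sqrt{1+\omega^2}$, with high probability

$$\langle r,Kr\rangle\ge\mu^2\|r\|^2\qquad\text{for all }r\in\mathcal C.$$

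Choose $C=\max\{C_1,144\sqrt{1+\omega^2}\}$. Then $\kappa'<\kappa\le17$, and

$$\sqrt\kappa-\sqrt{\kappa'}>\frac{\kappa-\kappa'}9>16\lambda\sqrt{1+\omega^2}.$$

So we may take $\mu>16\lambda=6\rho$. With high probability $\sqrt\beta<6$. Since $\|Kr\|^2\le\beta\langle r,Kr\rangle$, we get $\|Kr\|\,\|r\|\le(6/\mu)\langle r,Kr\rangle$ on $\mathcal C$. Take $\nu=(1-6\rho/\mu)\mu^2$. ∎

*Proof of Theorem A.1.* Let $\bar r=e-\lambda u=r^\circ+\lambda(t-t^\circ)$. Lemmas A.6 and A.7 give, at every $\theta$,

$$\langle r^\circ,K\bar r\rangle\ge\nu\|r^\circ\|^2,\qquad\|\bar r\|\le2\|r^\circ\|.\tag{11}$$

**Weighted schedule.** Here $r_k=\bar r_k$. Bound $F(s_{k+1})$ by $F_\tau(s_{k+1})$, with $\tau$ the minimizer at $s_k$. By (4) and (11),

$$F(s_{k+1})\le F(s_k)-\eta\big(\nu-\eta\beta^2/2\big)\|r_k^\circ\|^2.$$

For $\eta\le\nu/\beta^2$ it follows that $r_k^\circ\to0$. Since $B\ge2$, every $\tau^S$ has an entry in $\{0,1\}$. Hence $\max_i|s_{k,i}|\to\infty$, and so $\|\theta_k\|_2\to\infty$.

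**Alternating schedule.** Put $h=m\eta$. A round maps $s$ to $s^+=s+hK(\bar r+\xi)$, where $\xi=m^{-1}\sum_{l<m}(e_{k+l}-e_k)$. We have $\|\xi\|\le h\beta/4$, $\|\bar r+\xi\|\le1$ and $\|r^\circ\|\le1$. So (4) and (11) give

$$F(s^+)\le F(s)-h\nu\|r^\circ\|^2+h^2\beta^2.\tag{12}$$

Let $\zeta$ be the smallest gap between distinct entries of $\tau^S$, which does not depend on $S$, and put $F_*=\zeta^2/(32n)$. By (4), $F\le2F_*$ implies $\|\tau-p\|_\infty<\zeta/4$.

There is also $c_0>0$ such that $F\ge F_*$ implies $\|r^\circ\|^2\ge c_0$. Indeed, $\tau_i$ takes at most four values, and for each of them $\mathrm{KL}(\tau_i\,\|\,x)\to0$ as $x\to\tau_i$. Take $\eta_0$ so small that $\eta\le\eta_0$ ensures

$$h\beta^2\le\nu c_0/2,\qquad h^2\beta^2\le F_*,\qquad\sqrt n\,h\beta<2\zeta.$$

By (12), each round decreases $F$ by at least $h\nu c_0/2$ while $F\ge F_*$, and no round increases it by more than $F_*$. So from some time $k_0$ on, every round starts with $\|\tau-p\|_\infty<\zeta/4$.

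At these times the order of $p$ refines that of $\tau$, which forces $t=t^\circ$. A round moves each $p_i$ by at most $\sqrt n\,h\beta/4<\zeta/2$. Consecutive vectors $\tau$ thus differ by less than $\zeta$ in each entry, and so they coincide. Consequently there is a fixed set $S$ of size $M$ with $r_{k,i}=e_{k,i}$ for all $i\notin S$ and $k\ge k_0$.

The sum $Q_k=\sum_{j=k_0}^{k-1}r_j$ therefore belongs to $\mathcal C$. Fix $i\notin S$. By Lemma A.7,

$$\|\theta_k-\theta_{k_0}\|_2^2=\eta^2\langle Q_k,KQ_k\rangle\ge\frac{\eta^2\nu}n\Big(\sum_{j=k_0}^{k-1}|e_{j,i}|\Big)^2.$$

If the series diverges, then $\|\theta_k\|_2\to\infty$. If it converges, then $e_{k,i}\to0$, so $|s_{k,i}|\to\infty$ and the same conclusion holds.

**Below the threshold.** If $\kappa<\kappa^*$, the theorem of Candès and Sur and compactness of the sphere give, with high probability, a $c_1>0$ such that $n^{-1}\sum_i(-\tilde y_is_i)_+\ge c_1\|\theta\|_2$ for all $\theta$. Each step has length at most $\eta\sqrt\beta$, and each round contains a step with $\lambda_k\le\lambda<1$. By (5), a round decreases $\|\theta\|_2$ whenever it starts outside a fixed ball. The trajectory is therefore bounded. ∎

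## Appendix B: Consequences for New Data

For $\theta\ne0$ and a standard normal $Z$,

$$\mathbb E_z\min\{f_\theta(z),1-f_\theta(z)\}\le\mathbb E\,e^{-\|\theta\|_2|Z|}\le1/\|\theta\|_2.$$

Thus $\|\theta_k\|_2\to\infty$ implies collapse.

Write $p^*=f_{\theta^*}(z)$. Rounding $f_\theta$ to 0 or 1 changes its mean squared error by at most $2/\|\theta\|_2$. Any predictor with values in $\{0,1\}$ has error at least

$$\mathbb E\min\{p^*,1-p^*\}^2=\mathrm{MSE}_p(0)+\tfrac14-\mathbb E|p^*-\tfrac12|,$$

which is positive for every $\gamma$. Since $\mathbb E|p^*-\frac12|\le\frac\gamma4\sqrt{2/\pi}\le\gamma/5$, every diverging trajectory in Theorem A.1 satisfies

$$\liminf_k\mathrm{MSE}_p(\theta_k)\ge\mathbb E\min\{p^*,1-p^*\}^2\ge\mathrm{MSE}_p(0)+\frac14-\frac\gamma5.$$

For $\gamma\le1$, the excess over the constant prediction $1/2$ is at least $0.05$.
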